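# Financing Public Goods in Large Economies via Strategic Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Mailath and Postlewaite (1990) proved that a large community of risk-neutral agents cannot voluntarily finance a public good. With independent private values, the probability of provision tends to zero even when the good is almost certainly worth its cost. We determine what happens when agents are risk-averse about what the others will report. A degree of risk aversion that does not grow with the population suffices for a deterministic mechanism that is exactly efficient, incentive compatible, individually rational, and budget balanced. For a class of utilities with nonincreasing absolute risk aversion, we find the exact cost threshold for efficiency. For entropic risk, we also find the limit of the best attainable provision probability. It equals one, lies strictly between zero and one, or equals zero, and the two boundaries are Kullback–Leibler-type divergences of the value distribution.

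## 1 Introduction

A community deciding on a joint project must learn whether the project is worthwhile and collect the money for it. If nobody can be excluded from the benefits, each member is tempted to understate their value and let the others pay. The temptation grows with the community, since one report hardly affects the decision.

Rob [21] and Mailath and Postlewaite [10] turned this observation into an impossibility theorem. Suppose that values are independent and the per-capita cost exceeds the lowest possible value. Then, under any voluntary and self-financing mechanisms, the probability of provision vanishes as the population grows. The theorem assumes risk neutrality. To our knowledge, its fate under ordinary risk aversion has remained undetermined.

We approach this question through an idea from multi-agent learning. Qu, Zhang, Lanzetti, and Mazumdar [19] study *strategically* risk-averse agents, who evaluate their actions against an adversary that distorts their partners' behavior at a Kullback–Leibler (KL) cost. In two-player collaborative games with complete information, they show that enough risk aversion suppresses free-riding, because a free rider is badly exposed if the partner stops contributing.

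In a large economy this effect seems too weak to help. The other agents are exponentially unlikely to withdraw their support, so the adversary would have to pay a KL cost linear in the population. However, a mechanism can choose what is at stake in that event. We attach to it a transfer between agents that makes low reports risky. This exposure separates types even though nobody is likely to be pivotal.

**Contributions:**

- **Restoring efficiency (Theorem 4.2):** We identify a per-capita cost below which all large economies admit an exactly efficient mechanism. Under nonincreasing absolute risk aversion, we prove that this threshold is sharp.
- **Three regimes under entropic risk (Theorem 4.4):** We compute the limit of the best provision probability over all mechanisms. The classical impossibility survives above a second, strictly larger threshold.
- **A critical degree of risk aversion (Corollary 4.5):** Every worthwhile project becomes efficiently fundable at a finite degree of risk aversion that is independent of the population.

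## 2 Related Work

We discuss the closest results here and the origins of our techniques in Appendix A.

Most known ways around the impossibility theorem change the environment. They allow exclusion [17], costs that grow sublinearly [6, 23], or correlated values [9]; see [16] for the limits of the last approach. Kambhampati [7] recently derived another large-economy inefficiency result, for robustly optimal mechanisms.

The closest work is that of Kocherlakota and Song [8]. They give agents multiple priors and show that a large economy can finance the good, provided each agent's set of priors contains a distribution under which provision is inefficient. Bailey, Eichberger, and Kelsey [3] had found that ambiguity can reduce free-riding in voluntary contribution games. For bilateral trade, Chatterjee and Samuelson [4] observed that risk aversion moves offers toward true values, and Garratt and Pycia [5] obtained efficiency by dropping quasilinear utility.

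In contrast to [8], our agents maximize smooth expected utility under a single correct prior. Their pessimism has to be induced by transfers, whose cost enters the participation constraint. This produces thresholds, for which we prove matching upper and lower bounds.

## 3 Problem Setup

There are $N$ agents with private values $\theta_1,\dots,\theta_N$, drawn independently from a distribution $F$. Its support $\Theta\subseteq[0,1]$ contains $0$, and its mean is $m$. We write $\theta$ for a generic draw. The good costs $Nc$, where $0<c<m$. Placing the lowest value at $0$ is a normalization, since it can be subtracted from all values and from $c$.

A mechanism maps reports in $\Theta^N$, and possibly an independent random seed, measurably to a decision $x\in\{0,1\}$ and payments $t_i\in\mathbb R$. We write $\mathbb E[\,\cdot\mid r]$ for the expectation when agent $i$ reports $r$ and the others are truthful. With true value $v$, the agent obtains
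$$U_i(v,r)=\mathbb E[u(vx-t_i)\mid r].$$

**Risk aversion.** Throughout, $u$ is a concave $C^2$ function on $(-w,\infty)$, for some $w\in(1,\infty]$, such that
$$u(0)=0,\qquad u'>0,\qquad \bar u:=\sup u<\infty,\qquad \lim_{y\downarrow-w}u(y)=-\infty .$$
Outside this interval, $u=-\infty$. The class includes constant relative risk aversion greater than one, with wealth $w$.

**Entropic risk.** Our leading case is $u(y)=1-e^{-\tau y}$ with $\tau>0$. In a deterministic mechanism, the only uncertainty is the other agents' reports. For bounded payments, the Gibbs variational principle expresses the certainty equivalent as
$$-\frac1\tau\log\big(1-U_i(v,r)\big)=\inf_P\Big\{\mathbb E_{\theta_{-i}\sim P}[vx-t_i]+\frac1\tau\mathrm{KL}\big(P,F^{\otimes(N-1)}\big)\Big\}.\tag{1}$$
This is the strategically risk-averse objective of [13, 19], without entropy regularization.

> **Definition 3.1 (admissible mechanism).** A mechanism is *admissible* if it is
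> 1. incentive compatible: $U_i(v,v)\ge U_i(v,r)$ for all $i$ and $v,r\in\Theta$;
> 2. individually rational: $U_i(v,v)\ge0$ for all $i$ and $v\in\Theta$;
> 3. feasible: $\sum_it_i\ge Ncx$ in every realization.
>
> It is *budget balanced* if (3) always holds with equality, and *efficient* if $x=\mathbf 1\{\sum_i\theta_i\ge Nc\}$.

Let $Q_N$ be the supremum of $\mathbb P(x=1)$ over admissible mechanisms. Since $c<m$, efficiency for all large $N$ requires $Q_N\to1$. The risk-neutral conclusion of [10] is $Q_N\to0$.

## 4 Threshold Theorems for Strategic Risk Aversion

We first treat efficiency for general utilities and then describe the entropic case in full. Proofs are in Appendix B.

### 4.1 Risk Aversion Can Restore Efficiency

> **Definition 4.1 (fundable cost).** A *schedule* is a nondecreasing function $\varphi:[0,1]\to\mathbb R$ with $\varphi(z)\le z$. Its *slack* is
> $$\Gamma(\varphi)=u\big(1-\varphi(1)\big)-\int_0^1u'\big(z-\varphi(z)\big)\,dz .$$
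> The *fundable cost* is $c_1=\sup\{\mathbb E\varphi(\theta):\varphi\text{ a schedule},\ \Gamma(\varphi)\ge0\}$.

Here $\varphi(z)$ represents the payment of type $z$ when the good is provided, and the integral represents the information rent of the highest type. The zero schedule has zero slack, so $c_1\ge0$. For linear utility we would have $\Gamma(\varphi)=-\varphi(1)$, and nothing could be collected.

> **Theorem 4.2 (risk restores efficiency).**
> 1. If $c<c_1$, then for all large $N$ there is a deterministic admissible mechanism that is efficient and budget balanced.
> 2. If $-u''/u'$ is nonincreasing and $c>c_1$, then $\sup_NQ_N<1$. In particular, for large $N$ no admissible mechanism is efficient.

**Example 4.3.** Let each agent pay their value minus a rebate: $\varphi(z)=z-s$ with $0<s<m-c$. Then $\Gamma(\varphi)=u(s)-u'(s)$. Whatever the shape of $F$, efficiency is therefore attainable if $u(m-c)>u'(m-c)$. For entropic risk, this condition reads
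$$m-c>\frac{\log(1+\tau)}{\tau}.\tag{2}$$
Under (2), Theorem B.4 also guarantees every type any certainty equivalent below $m-c-\tau^{-1}\log(1+\tau)$, once $N$ is large. This approaches the full per-capita surplus as $\tau\to\infty$.

### 4.2 Entropic Risk Creates Three Regimes

For nonnegative random variables $X$ and $Y$, define
$$D^{\uparrow}(X\,\|\,Y)=\sup_\psi\big\{\mathbb E\psi(X)-\log\mathbb Ee^{\psi(Y)}\big\},$$
where $\psi$ ranges over bounded *nondecreasing* functions on $[0,\infty)$. Without monotonicity, this is the Donsker–Varadhan formula for the KL divergence.

Let $Z$ be exponential with rate $\tau$ and independent of $\theta$. Let $\mathcal A$ be the set of nondecreasing functions $a:[0,\infty)\to[0,\infty)$ that are constant on $[1,\infty)$ and satisfy $\mathbb Ea(Z)\le1$. For $a\in\mathcal A$, put $b_a(r)=1-\mathbb Ea(Z\wedge r)$. For $q\in(0,1)$, define
$$\rho(q)=\frac1\tau\sup\Big\{\mathbb E\log\frac{a(\theta)}q\ :\ a\in\mathcal A,\ \ \mathbb E\log\frac{b_a(\theta)}{1-q}\ge0\Big\}.\tag{3}$$

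> **Theorem 4.4 (three regimes).** Under entropic risk,
> $$c_1=\frac1\tau D^\uparrow(\theta\,\|\,Z)\ <\ c_0:=\frac1\tau D^\uparrow(\theta\,\|\,Z\wedge\theta),$$
> and
> $$\lim_{N\to\infty}Q_N=\begin{cases}1,&c\le c_1,\\ q^\star,&c_1<c<c_0,\\ 0,&c>c_0,\end{cases}$$
> where $q^\star\in(0,1)$ is the unique solution of $\rho(q)=c$.

> **Corollary 4.5 (critical risk aversion).** For every $F$ and $c\in(0,m)$ there is $\tau^\star\in(0,\infty)$ with the following property. Efficient admissible mechanisms exist for all large $N$ if $\tau>\tau^\star$, and for only finitely many $N$ if $\tau<\tau^\star$. For all sufficiently small $\tau$, $Q_N\to0$.

**Example 4.6.** Let $\theta=1$ with probability $\mu<1$ and $\theta=0$ otherwise. Write $\mathrm{kl}$ for the binary KL divergence. If $\mu>e^{-\tau}$, then
$$c_1=\frac{\mathrm{kl}(\mu,e^{-\tau})}\tau,\qquad c_0=\frac{\mathrm{kl}(\mu,\mu e^{-\tau})}\tau .$$
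For $\mu=0.9$ and $\tau=1$, this gives $c_1\approx0.62$ and $c_0\approx0.71$. Under risk neutrality, any positive share of indifferent agents prevents provision. Here, for every fixed $\tau>0$, we have $c_1\to1$ as that share vanishes.

If instead $\theta$ is uniform on $[0,1]$ and $\tau\ge1$, then
$$c_1=\frac12-\frac{\log\tau}\tau-\frac1{2\tau^2},\qquad c_0=\frac12+\frac1\tau-\frac{(1+\tau)\log(1+\tau)}{\tau^2}.$$

## 5 Mechanism Design

We now describe the mechanism of Theorem 4.2. Fix a schedule with $\mathbb E\varphi(\theta)>c$ and $\Gamma(\varphi)>0$, and a utility guarantee $\gamma\in[0,\Gamma(\varphi))$. We allow all reports in $[0,1]$ and take indices modulo $N$.

**Decision and cost shares.** The decision $x$ is the efficient one. For every report profile, define
$$p_i=\min\{\varphi(\theta_i)+\lambda,\,1\},\qquad\text{with $\lambda$ chosen so that }\sum_ip_i=Nc.$$

**Required exposure.** These shares alone would invite free-riding. To measure the correction needed, set
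$$V(v,r)=\mathbb E[x\,u(v-p_i)\mid r],\qquad H(v,r)=\mathbb E[x\,u'(v-p_i)\mid r],$$
$$W(r)=\gamma+\int_0^rH(z,z)\,dz,\qquad B(r)=V(r,r)-W(r).$$
Truthful reporting will be optimal if report $r$ carries an additional expected utility loss $B(r)$ that does not depend on the true value.

**Fines on cancellation.** When $x=0$, true values do not affect payoffs, so we impose the loss there. On the event
$$E_i=\{x=0,\ \theta_{i+1}\ge c>\theta_{i+2}\},$$
agent $i$ pays a fine $L(\theta_i)$ to agent $i+1$. Total payments are
$$t_i=xp_i+L(\theta_i)\mathbf 1_{E_i}-L(\theta_{i-1})\mathbf 1_{E_{i-1}}.$$
The events $E_i$ and $E_{i-1}$ are disjoint, since they impose opposite conditions on $\theta_{i+1}$. We choose $L$ to solve
$$\mathbb P(E_i\mid r)\,u(-L(r))+\mathbb E\big[\mathbf 1_{E_{i-1}}u(L(\theta_{i-1}))\mid r\big]=-B(r)\quad\text{for all }r.\tag{4}$$
By cyclic symmetry, neither $B$ nor this equation depends on $i$.

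Under entropic risk, the minimizing adversary in (1) gives cancellation a probability of at least $B(r)$ against a truthful agent of type $r$. This is bounded away from zero for large $N$, although the true probability is exponentially small.

## 6 Conclusion

The collapse of voluntary provision in large economies depends on risk attitudes. The exposure to partners that discourages free-riding in small collaborative games can be created by transfers in arbitrarily large populations, and we have determined how much it can finance. A natural next question is how the thresholds change when risk attitudes are also private.

## References

[1] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econ. Theory* 92, 2000.

[2] R. Aumann and M. Kurz. Power and taxes. *Econometrica* 45, 1977.

[3] R. Bailey, J. Eichberger, and D. Kelsey. Ambiguity and public good provision in large societies. *J. Public Econ. Theory* 7, 2005.

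[4] K. Chatterjee and W. Samuelson. Bargaining under incomplete information. *Oper. Res.* 31, 1983.

[5] R. Garratt and M. Pycia. Efficient bilateral trade. Working paper, 2015.

[6] M. Hellwig. Public-good provision with many participants. *Rev. Econ. Stud.* 70, 2003.

[7] A. Kambhampati. Lexicographic robustness and the efficiency of optimal mechanisms. arXiv:2604.06105, 2026.

[8] N. Kocherlakota and Y. Song. Public goods with ambiguity in large economies. *J. Econ. Theory* 182, 2019.

[9] G. Kosenok and S. Severinov. Individually rational, budget-balanced mechanisms and allocation of surplus. *J. Econ. Theory* 140, 2008.

[10] G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Rev. Econ. Stud.* 57, 1990.

[11] E. Maskin and J. Riley. Optimal auctions with risk averse buyers. *Econometrica* 52, 1984.

[12] S. Matthews. Selling to risk averse buyers with unobservable tastes. *J. Econ. Theory* 30, 1983.

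[13] E. Mazumdar, K. Panaganti, and L. Shi. Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156, 2024.

[14] J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.* 66, 1999.

[15] J. Moore. Global incentive constraints in auction design. *Econometrica* 52, 1984.

[16] Z. Neeman. The relevance of private information in mechanism design. *J. Econ. Theory* 117, 2004.

[17] P. Norman. Efficient mechanisms for public goods with use exclusions. *Rev. Econ. Stud.* 71, 2004.

[18] J. Pratt. Risk aversion in the small and in the large. *Econometrica* 32, 1964.

[19] C. Qu, Y. Zhang, N. Lanzetti, and E. Mazumdar. Training generalizable collaborative agents via strategic risk aversion. arXiv:2602.21515, 2026.

[20] E. Rasmusen. Moral hazard in risk-averse teams. *RAND J. Econ.* 18, 1987.

[21] R. Rob. Pollution claim settlements under private information. *J. Econ. Theory* 47, 1989.

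[22] E. Thompson. A Pareto optimal group decision process. *Papers on Non-Market Decision Making* 1, 1966.

[23] J. Xi and H. Xie. Strength in numbers: Robust mechanisms for public goods with many agents. arXiv:2101.02423, 2021.

## A Further Discussion on Related Work

**Screening through risk.** Thompson [22] proposed inferring values for a public project from the insurance that risk-averse citizens buy against the decision. Matthews [12] and Maskin and Riley [11] screen risk-averse bidders through payments made when they lose. Our single-agent incentive calculations are of this kind. The ratio $u/u'$ in Example 4.3 is the "fear of ruin" of Aumann and Kurz [2].

**Fines.** Large penalties on rare events go back to Mirrlees [14]. Rasmusen [20] used random transfers among risk-averse team members to punish without breaking the budget. Both papers concern hidden actions.

**Converse arguments.** Working with certainty equivalents and downward incentive constraints is in the spirit of Moore [15]. The small average influence of an agent is the central observation of [10]; see also [1].

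## B Proofs for Section 4

### B.1 Proof of Theorem 4.2(1)

We use the notation of Section 5. Three lemmas show that the mechanism is well defined.

**Lemma B.1.** For every schedule $\varphi$ and $r\in[0,1]$,
$$u(r-\varphi(r))-\int_0^ru'(z-\varphi(z))\,dz\ge\Gamma(\varphi).$$
If $w=\infty$, the same holds for every nondecreasing $\varphi:[0,1]\to\mathbb R$.

*Proof.* Since $\varphi$ is nondecreasing and $u'$ is nonincreasing,
$$\int_r^1u'(z-\varphi(z))\,dz\ge u(1-\varphi(r))-u(r-\varphi(r))\ge u(1-\varphi(1))-u(r-\varphi(r)).$$
Rearranging gives the claim. ∎

**Lemma B.2.** The shares $p_i$ are well defined, and $H(v,r)$ is nondecreasing in $r$. For all large $N$, we have $0\le B\le\bar u$ on $[0,1]$.

*Proof.* The function $\lambda\mapsto\sum_j\min\{\varphi(\theta_j)+\lambda,1\}$ is continuous and increases strictly from $-\infty$ until it reaches $N$. As $c<1$, it takes the value $Nc$ exactly once. Moreover $\lambda\ge c-1$, so $p_i\in[\varphi(0)-1,1]$. Thus $v-p_i$ stays in a compact subset of the domain of $u$, and $\partial_vV=H$.

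Raising $\theta_i$ weakly lowers $\lambda$, and hence every $p_j$ with $j\ne i$. The sum is fixed, so $p_i$ weakly rises. Since $x$ also weakly rises, $x\,u'(v-p_i)$ is nondecreasing in $\theta_i$. This proves the claim about $H$.

On the event $\{\sum_j\varphi(\theta_j)\ge Nc\}$ we have $x=1$, because $\varphi(z)\le z$. We also have $\lambda\le0$ there, so $p_i\le\varphi(\theta_i)$. Given any report, this event fails with probability at most
$$\delta_N=\mathbb P\Big(\varphi(0)+\sum_{j\ne i}\varphi(\theta_j)<Nc\Big),$$
which tends to zero by the law of large numbers. Using $p_i\le1$ off the event, we obtain
$$V(r,r)\ge u(r-\varphi(r))-\delta_N(\bar u-u(-1)),\qquad H(z,z)\le u'(z-\varphi(z))+\delta_Nu'(-1).$$
By Lemma B.1,
$$B(r)\ge\Gamma(\varphi)-\gamma-\delta_N\big(\bar u-u(-1)+u'(-1)\big),$$
which is positive for large $N$. Finally, $B(r)\le V(r,r)\le\bar u$. ∎

**Lemma B.3.** If $N\ge4/c$ and $0\le B\le\bar u$, then (4) has a measurable solution $L:[0,1]\to[0,\bar L]$ with $\bar L<w$.

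*Proof.* Suppose that $\theta_{i+1}\ge c$ and $\theta_j\le c/2$ for all $j\notin\{i,i+1\}$. The reports then sum to less than $2+Nc/2\le Nc$, so $E_i$ occurs. Hence, for every $r$,
$$\mathbb P(E_i\mid r)\ge\pi:=F([c,1])\,F([0,c/2])^{N-2}.$$
We have $\pi>0$ because $c<m$ and $0\in\Theta$. Since $u$ maps $(-w,0]$ bijectively onto $(-\infty,0]$, there is $\bar L<w$ with $u(-\bar L)=-2\bar u/\pi$.

For measurable $L\ge0$, define $TL$ by
$$u\big(-(TL)(r)\big)=-\frac{B(r)+\mathbb E[\mathbf 1_{E_{i-1}}u(L(\theta_{i-1}))\mid r]}{\mathbb P(E_i\mid r)} .$$
The numerator lies in $[0,2\bar u]$, so $0\le TL\le\bar L$. The operator $T$ preserves measurability and pointwise order. Therefore $T^n0$ increases to a measurable limit $L$. By monotone convergence and continuity of $u$, we have $TL=L$, which is (4). ∎

We now prove a more precise version of Theorem 4.2(1).

> **Theorem B.4.** For all large $N$, the mechanism of Section 5 is deterministic, admissible, efficient, and budget balanced. Every type obtains utility at least $\gamma$.

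*Proof.* The mechanism is deterministic and efficient by construction. The fines cancel in the sum of payments, so it is budget balanced. By (4) and the disjointness of $E_i$ and $E_{i-1}$,
$$U_i(v,r)=V(v,r)-B(r)=W(r)+\int_r^vH(z,r)\,dz .$$
By monotonicity of $H(z,\cdot)$, the integral is at most $\int_r^vH(z,z)\,dz$, whether $v\ge r$ or $v<r$. Thus $U_i(v,r)\le W(v)=U_i(v,v)$. Finally, $W(v)\ge\gamma\ge0$. ∎

*Proof of Theorem 4.2(1).* Choose a schedule with $\mathbb E\varphi(\theta)>c$ and $\Gamma(\varphi)\ge0$. Subtracting a small positive constant preserves the first inequality and makes the second strict. Apply Theorem B.4. ∎

### B.2 Proof of Theorem 4.2(2)

Fix $\varepsilon\in(0,1)$ with $c_1+3\varepsilon<c$. Set $K=1+\bar u/u'(0)$ and $M=3K/F([0,\varepsilon])$. Choose $\eta\in(0,\tfrac12]$ such that
$$3\eta\le F([0,\varepsilon]),\qquad 2\eta\bar u\le-u(-\varepsilon),$$
$$4\eta\bar u\le u(1+2\varepsilon)-u(1+\varepsilon),\qquad \eta(4M+K+1)\le\varepsilon .$$
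None of these constants depends on $N$. Suppose that an admissible mechanism has $\mathbb P(x=1)\ge1-\eta^2$. We derive the contradiction $c\le c_1+3\varepsilon$.

**Step 1: Reduction to one agent.** Individual rationality and $u\le\bar u$ give $\mathbb E[u(rx-t_i)^-\mid r]\le\bar u$. Since $u(y)\le u'(0)y$, it follows that $\mathbb E[t_i^+\mid r]\le K$. By feasibility, some agent has $\mathbb E[xt_i]\ge c(1-\eta^2)$. Fix this agent, drop the index, and write
$$U(r)=U_i(r,r),\qquad q(r)=\mathbb P(x=1\mid r),\qquad R(r)=\mathbb E[xt\mid r]\le K.$$
Let $G=\{r\in\Theta:q(r)\ge1-\eta\}$. By Markov's inequality, $F(G)\ge1-\eta$.

**Step 2: Certainty equivalents.** For $r\in G$, define $\psi(r)$ by
$$u(r-\psi(r))=\mathbb E[u(r-t)\mid x=1,r].$$
The right side is finite by Step 1. Jensen's inequality gives $R(r)\le q(r)\psi(r)$. Also, $0\le U(r)\le q(r)u(r-\psi(r))+\eta\bar u$, so
$$u(r-\psi(r))\ge U(r)-2\eta\bar u.\tag{5}$$
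In particular, $\psi(r)\le r+\varepsilon$.

For $d\ge0$, write $u(y+d)=g(u(y))$. Then $g'(u(y))=u'(y+d)/u'(y)$, which is nondecreasing in $y$ because $-u''/u'$ is nonincreasing. Thus $g$ is convex, as in Pratt [18]. By Jensen's inequality, $\mathbb E[u(v-t)\mid x=1,r]\ge u(v-\psi(r))$ for $v\ge r$. Incentive compatibility now yields
$$U(v)\ge U(r)+(1-\eta)\int_r^vu'(y-\psi(r))\,dy\qquad(r\in G,\ v\in\Theta,\ v\ge r).\tag{6}$$

Since $\mathbb ER(\theta)\ge0$ and $R\le K$, we have $F(\{R<-M\})\le K/M$. Our choices of $M$ and $\eta$ therefore give a point $r_0\in G\cap[0,\varepsilon]$ with $R(r_0)\ge-M$, and hence $\psi(r_0)\ge-2M$.

**Step 3: Schedules from finitely many types.** Let $S\subseteq G$ be finite and contain $r_0$. Define
$$\psi_S(y)=\max\{\psi(r):r\in S,\ r\le y\},\qquad\varphi_S(z)=\psi_S(z+\varepsilon)-2\varepsilon .$$
Then $\varphi_S$ is a schedule, because $\psi(r)\le r+\varepsilon$. We claim that $\mathbb E\varphi_S(\theta)\le c_1$.

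Let $r_1=\min S\le\varepsilon$, and let $r_2<\dots<r_k$ be the jump points of $\psi_S$. If $\psi(r_k)<0$, then $\varphi_S<0$ and the claim holds. Assume therefore that $\psi(r_k)\ge0$.

Put $I=\int_{r_1}^{r_k}u'(y-\psi_S(y))\,dy$. Summing (6) over consecutive points gives $U(r_k)\ge(1-\eta)I$. Hence $I\le2\bar u$, and (5) gives $u(r_k-\psi(r_k))-I\ge-4\eta\bar u$. As $\psi_S$ is constant beyond $r_k$, this is equivalent to
$$u(1+\varepsilon-\psi(r_k))-\int_{r_1}^{1+\varepsilon}u'(y-\psi_S(y))\,dy\ge-4\eta\bar u .$$
Substituting $y=z+\varepsilon$ and using concavity, we conclude that
$$\begin{aligned}\Gamma(\varphi_S)&=u(1+2\varepsilon-\psi(r_k))-\int_\varepsilon^{1+\varepsilon}u'(y-\psi_S(y)+\varepsilon)\,dy\\&\ge u(1+2\varepsilon-\psi(r_k))-u(1+\varepsilon-\psi(r_k))-4\eta\bar u\\&\ge u(1+2\varepsilon)-u(1+\varepsilon)-4\eta\bar u\ \ge\ 0.\end{aligned}$$
This proves the claim.

**Step 4: Revenue.** Let $\varphi(z)=\sup\{\psi(r):r\in G,\ r\le z+\varepsilon\}-2\varepsilon$. Choose increasing finite sets $S_n\ni r_0$ such that $\varphi_{S_n}\to\varphi$ at every rational point of $[0,1]$ and every discontinuity of $\varphi$. By monotonicity, convergence then holds everywhere. Monotone convergence gives $\mathbb E\varphi(\theta)\le c_1$.

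We have $\varphi+2\varepsilon\ge-2M$ everywhere. On $G$,
$$R(r)\le q(r)\big(\varphi(r)+2\varepsilon\big)\le\varphi(r)+2\varepsilon+2M\eta .$$
Off $G$, we have $R(r)\le K\le\varphi(r)+2\varepsilon+2M+K$. Taking expectations,
$$c(1-\eta^2)\le c_1+2\varepsilon+\eta(4M+K).$$
Thus $c\le c_1+3\varepsilon$, a contradiction. Hence $Q_N\le1-\eta^2$ for every $N$. ∎

### B.3 Proof of Theorem 4.4

From now on, $u(y)=1-e^{-\tau y}$. We first study the program (3) and then show that it describes what large economies can achieve.

#### B.3.1 Preliminaries

We use two facts about $D^\uparrow(\theta\,\|\,Y)$. First, we may take $\psi$ constant on $[1,\infty)$, since replacing it by $\psi(\cdot\wedge1)$ does not lower the objective. Second, taking $\psi=\log(a+\eta)$ and letting $\eta\downarrow0$ gives
$$\mathbb E\log a(\theta)\le D^\uparrow(\theta\,\|\,Y)+\log\mathbb Ea(Y)\tag{7}$$
for bounded nondecreasing $a\ge0$, whenever the divergence is finite.

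**Lemma B.5.** We have $\tau c_1=D^\uparrow(\theta\,\|\,Z)=\max_{a\in\mathcal A}\mathbb E\log a(\theta)$. If $c_1>0$, every maximizer is positive and nonconstant on $(0,\infty)$. Moreover, $c_1<c_0\le m$.

*Proof.* Direct substitution gives $\Gamma(\varphi)=1-\mathbb Ee^{\tau\varphi(Z\wedge1)}$. By Lemma B.1, any nondecreasing $\varphi$ with $\Gamma(\varphi)\ge0$ satisfies $\varphi(z)\le z$. The first equality follows by setting $\tau\varphi=\psi-\log\mathbb Ee^{\psi(Z)}$.

The same normalization and (7) show that $D^\uparrow(\theta\,\|\,Z)=\sup_{\mathcal A}\mathbb E\log a(\theta)$. Members of $\mathcal A$ are bounded by $e^\tau$. By Helly's selection theorem, a maximizing sequence has a pointwise convergent subsequence. Its limit lies in $\mathcal A$ by bounded convergence and is a maximizer by the reverse Fatou lemma.

Let $c_1>0$ and let $a$ be a maximizer. If $a(y)=0$ for some $y>0$, then $\mathbb E\log a(\theta)=-\infty$, since $0\in\Theta$. If $a$ is constant on $(0,\infty)$, then $a\le1$. Both contradict $c_1>0$. So there are $0<y<z$ with $0<a(y)<a(z)$. The event $\{\theta\le y,\ Z\ge z\}$ has positive probability, whence $\mathbb Ea(Z\wedge\theta)<\mathbb Ea(Z)\le1$. By (7), $c_0>c_1$.

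If $c_1=0$, take $\psi(z)=\eta\,(z\wedge1)$. This gives $\tau c_0\ge\eta\,\mathbb E[\theta-Z\wedge\theta]-O(\eta^2)$, which is positive for small $\eta$.

Finally, restricting to the event $\{Z\ge\theta\}$ and applying Jensen's inequality,
$$\log\mathbb Ee^{\psi(Z\wedge\theta)}\ge\log\mathbb Ee^{\psi(\theta)-\tau\theta}\ge\mathbb E\psi(\theta)-\tau m .$$
Hence $c_0\le m$. ∎

**Lemma B.6.** The function $q\rho(q)$ is concave on $(0,1)$. It satisfies
$$c_1\le\rho(q)\le\min\Big\{c_0,\ c_1+\frac1\tau\log\frac1q\Big\},\qquad\lim_{q\downarrow0}\rho(q)=c_0 .$$

*Proof.* The map $(a,q)\mapsto q\log(a/q)$ is jointly concave, and $b_a$ is affine in $a$. Multiplying the objective in (3) by $q$ and the constraint by $1-q$ therefore gives a program that is jointly concave in $(a,q)$. So $q\rho(q)$ is concave.

If $a$ is a maximizer from Lemma B.5, then $b_{qa}\ge1-q$. Thus $qa$ is feasible, and $\rho(q)\ge c_1$. For any feasible $a$, Jensen's inequality gives $\mathbb Eb_a(\theta)\ge1-q$, that is, $\mathbb Ea(Z\wedge\theta)\le q$. The two upper bounds follow from (7) with $Y=Z\wedge\theta$ and $Y=Z$.

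For the limit, fix $\eta>0$ and a bounded nondecreasing $\psi$, constant on $[1,\infty)$. Shift $\psi$ so that $\mathbb Ee^{\psi(Z\wedge\theta)}=e^{-\eta}$. For small $q$, the function $a=qe^\psi$ lies in $\mathcal A$, and
$$\mathbb E\log\frac{b_a(\theta)}{1-q}=q(1-e^{-\eta})+O(q^2)>0 .$$
Hence $\liminf_{q\downarrow0}\tau\rho(q)\ge\mathbb E\psi(\theta)$. The supremum of the right side over such $\psi$ is $\tau c_0-\eta$. ∎

#### B.3.2 Matching bounds

**Lemma B.7 (construction).** If $\rho(q)>c$, then for all large $N$ there is a budget-balanced admissible mechanism with $\mathbb P(x=1)=q$. Its payments are bounded uniformly in $N$.

*Proof.* Take a feasible $a$ in (3) with $\mathbb E\log(a(\theta)/q)>\tau c$. Replace it by $(1-\eta)a+\eta q/2$ for small $\eta>0$. Then $a$ and $b_a$ are bounded away from zero. By concavity of the logarithm, the bounded functions
$$\phi_1=\frac1\tau\log\frac aq-c,\qquad\phi_0=\frac1\tau\log\frac{b_a}{1-q}$$
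both have strictly positive mean under $F$.

Let $x$ be an independent coin with $\mathbb P(x=1)=q$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. Set
$$t_i=cx+\phi_x(\theta_i)-\frac1{N-1}\sum_{j\ne i}\phi_x(\theta_j)+\kappa_x(\xi_i-\xi_{i-1}).$$
These payments sum to $Ncx$. For $s\in\{0,1\}$,
$$\mu_s:=\mathbb E\exp\Big(-\frac\tau{N-1}\sum_{j\ne i}\phi_s(\theta_j)\Big)\longrightarrow e^{-\tau\mathbb E\phi_s(\theta)}\in(0,1).$$
For large $N$ we can thus choose $\kappa_s$, bounded in $N$, with $\mu_s\cosh^2(\tau\kappa_s)=1$. Then $\mathbb E[xe^{\tau t_i}\mid r]=a(r)$ and $\mathbb E[(1-x)e^{\tau t_i}\mid r]=b_a(r)$. Consequently,
$$U_i(v,r)=1-e^{-\tau v}a(r)-b_a(r)=\int_0^r\tau e^{-\tau z}a(z)\,dz+\int_r^v\tau e^{-\tau z}a(r)\,dz .$$
Since $a$ is nondecreasing, this is maximized at $r=v$, where it is nonnegative. ∎

**Lemma B.8 (converse).** Suppose that a sequence of admissible mechanisms has $N\to\infty$ and $\mathbb P(x=1)\to q\in(0,1)$. Then $\rho(q)\ge c$.

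*Proof.* **Step 1: Averaging.** For $r\in\Theta$, let $q_N(r)$, $a_N(r)$, and $b_N(r)$ be the averages over $i$ of
$$\mathbb E[x\mid\theta_i=r],\qquad\mathbb E[xe^{\tau t_i}\mid\theta_i=r],\qquad\mathbb E[(1-x)e^{\tau t_i}\mid\theta_i=r],$$
respectively. Averaging the incentive and participation constraints shows that $(a,b)=(a_N,b_N)$ satisfies
$$C(v):=e^{-\tau v}a(v)+b(v)\le\min\{1,\ e^{-\tau v}a(r)+b(r)\}\qquad(v,r\in\Theta).\tag{8}$$
Thus $0\le a\le e^\tau$ and $0\le b\le1$. For $r<v$, (8) also gives
$$e^{-\tau v}(a(v)-a(r))\le b(r)-b(v)\le e^{-\tau r}(a(v)-a(r)).$$
So $a$ is nondecreasing and $b$ is nonincreasing.

For a uniformly random agent $J$, feasibility gives $\mathbb E[xt_J]\ge c\,\mathbb P(x=1)$ and $\mathbb E[(1-x)t_J]\ge0$. Jensen's inequality, applied conditionally on $(\theta_J,x)$, yields
$$\tau c\,\mathbb P(x=1)\le\mathbb E\Big[q_N(\theta)\log\frac{a_N(\theta)}{q_N(\theta)}\Big],\qquad0\le\mathbb E\Big[(1-q_N(\theta))\log\frac{b_N(\theta)}{1-q_N(\theta)}\Big].\tag{9}$$
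A term with zero weight is read as zero.

**Step 2: Passing to the limit.** By independence and Bessel's inequality,
$$\sum_i\operatorname{Var}\big(\mathbb E[x\mid\theta_i]\big)\le\operatorname{Var}(x)\le\tfrac14 .$$
Hence $\mathbb E[(q_N(\theta)-\mathbb P(x=1))^2]\le1/(4N)$. Along a subsequence, $q_N\to q$ almost surely. By Helly's theorem, we may also assume that $(a_N,b_N)$ converges pointwise on $\Theta$ to a pair $(a,b)$, which satisfies (8). The integrands in (9) are at most $e^\tau$, so the reverse Fatou lemma gives
$$\mathbb E\log\frac{a(\theta)}q\ge\tau c,\qquad\mathbb E\log\frac{b(\theta)}{1-q}\ge0.\tag{10}$$

**Step 3: Feasibility in (3).** Extend $a$ to $[0,\infty)$ by $a(z)=a(\max\{r\in\Theta:r\le z\})$. Fix $v\in\Theta$ and an integer $n$, and put $r_j=\max\{r\in\Theta:r\le jv/n\}$. By (8),
$$C(r_{j+1})\le C(r_j)-\int_{r_j}^{r_{j+1}}\tau e^{-\tau z}a(r_j)\,dz .$$
On this interval, $a(r_j)=a(jv/n)\ge a((z-v/n)^+)$. Summing over $j$, using $C(0)\le1$, and letting $n\to\infty$, we obtain
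$$C(v)\le1-\int_0^v\tau e^{-\tau z}a(z)\,dz .$$
Equivalently, $b(v)\le1-\mathbb Ea(Z\wedge v)$. Taking $v=\max\Theta$ shows that $a\in\mathcal A$. Since $b\le b_a$ on $\Theta$, (10) gives $\rho(q)\ge c$. ∎

*Proof of Theorem 4.4.* The statements about the thresholds are in Lemma B.5. Consider the concave function $g(q)=q(\rho(q)-c)$. By Lemma B.7, $\liminf Q_N\ge q$ whenever $g(q)>0$. By Lemma B.8, every limit point $q\in(0,1)$ of $Q_N$ has $g(q)\ge0$. By Theorem 4.2(2), $1$ is not a limit point if $c>c_1$. Lemma B.6 now settles the three cases.

- If $c\le c_1$, then $g\ge0$ everywhere and $g>0$ near $0$. Concavity gives $g>0$ on $(0,1)$, so $Q_N\to1$.
- If $c_1<c<c_0$, then $g$ is positive near $0$ and negative near $1$. By concavity it has a unique zero $q^\star$, where it changes sign. So $Q_N\to q^\star$.
- If $c>c_0$, then $g<0$ on $(0,1)$, so $Q_N\to0$. ∎

### B.4 Proof of Corollary 4.5

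**Step 1: Monotonicity.** Suppose that $c_1(\tau)>0$, and let $a$ be a maximizer from Lemma B.5. Put $f(z)=e^{-\tau z}a(z)$ and $S(z)=\int_z^\infty\tau f(y)\,dy$. Since $a$ is nondecreasing, $f\le S$. Since $a$ is positive and nonconstant on $(0,\infty)$, we have $0<f<S$ on some interval. For $k>1$ and $Z'$ exponential with rate $k\tau$,
$$\mathbb E\big[a(Z')^k\big]=\int_0^\infty k\tau f^k<\int_0^\infty k\tau fS^{k-1}=S(0)^k\le1 .$$
Applying (7) to $a^k$ gives $c_1(k\tau)>c_1(\tau)$.

**Step 2: Small risk aversion.** We show that $c_0(\tau)\to0$ as $\tau\to0$. Along any sequence $\tau\to0$, take bounded positive nondecreasing functions $A=A_\tau$ with $\mathbb EA(Z\wedge\theta)=1$ and $\mathbb E\log A(\theta)\ge\tau c_0(\tau)/2$. Put
$$Y=e^{-\tau\theta}A(\theta),\qquad I=\int_0^1e^{-\tau z}\,\mathbb P(\theta>z)A(z)\,dz .$$
The normalization reads $\mathbb EY+\tau I=1$. Therefore
$$0\le\mathbb E\log A(\theta)=\tau(m-I)-\mathbb E[Y-1-\log Y].$$
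The last integrand is nonnegative and has expectation at most $\tau m$. Hence $Y$, and thus $A(\theta)$, tends to $1$ in probability. For $z>0$ we have $\mathbb P(\theta\le z)>0$, so monotonicity gives $\liminf A(z)\ge1$. By Fatou's lemma, $\liminf I\ge m$. Since $0\le c_0(\tau)\le2(m-I)$, the claim follows.

**Step 3: Conclusion.** Let $\tau^\star=\inf\{\tau:c_1(\tau)\ge c\}$. It is positive by Step 2. It is finite because the schedule of Example 4.3 with $s=\tau^{-1}\log(1+\tau)$ gives $c_1(\tau)\ge m-s$. For $\tau<\tau^\star$ we have $c_1(\tau)<c$, and for $\tau>\tau^\star$ Step 1 gives $c_1(\tau)>c$. Theorem 4.2 proves the first assertion. The second follows from Step 2 and Theorem 4.4. ∎

### B.5 Details on Example 4.6

With two types, it is optimal to take $\psi$ constant on $[0,1)$ and on $[1,\infty)$. We have $\mathbb P(Z\ge1)=e^{-\tau}$ and $\mathbb P(Z\wedge\theta\ge1)=\mu e^{-\tau}$. Both are below $\mu$, so the binary log-likelihood ratios are increasing and attain the suprema.

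For uniform values, $Z\wedge\theta$ has density $e^{-\tau z}(1+\tau(1-z))$ on $[0,1]$. The log-likelihood ratio $\tau z-\log(1+\tau(1-z))$ is bounded and increasing, so its integral over $[0,1]$ equals $\tau c_0$.

For $c_1$, let $z_0=1-1/\tau$ and $\psi^\star(z)=\tau(z\wedge z_0)-\log\tau$. Then $\mathbb Ee^{\psi^\star(Z)}=1$. Let $Y$ have density $e^{\psi^\star(z)}\tau e^{-\tau z}=e^{-\tau(z-z_0)^+}$. It stochastically dominates $\theta$, and $Y\wedge z_0$ has the law of $\theta\wedge z_0$. Hence
$$\mathbb E\psi^\star(\theta)\le D^\uparrow(\theta\,\|\,Z)\le\mathrm{KL}(Y,Z)=\mathbb E\psi^\star(Y)=\mathbb E\psi^\star(\theta)=\frac\tau2-\frac1{2\tau}-\log\tau .$$

## C Limitations

The designer must know $F$ and the common utility $u$. Participation is interim, as in [10], so an agent may lose money after the reports are revealed. Truthful reporting is an equilibrium, but we do not claim that it is the only one. Under entropic risk, our exactly efficient mechanism uses fines of size $O(N/\tau)$ on an exponentially rare event. Lemma B.7 avoids this growth at the price of randomization and an arbitrarily small fixed probability of cancellation. Finally, we leave two boundary cases undecided: exact efficiency at $c=c_1$, and the limit of $Q_N$ at $c=c_0$.
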